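\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nosection}[1]{\medskip\noindent\textbf{#1.}}

\title{How Many Noisy Clients Can Worst-Client Training Use?\\
A Sharp $d^{3/4}$ Law for Convex Residual Objectives in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust federated learning fits the model to the worst client, which makes it sensitive to label noise. Wu et al.\ (2022) proposed to repair it by changing the local objectives, through mixup, while keeping the maximum over clients.

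We determine how far such repairs can go in $d$-dimensional linear regression with Gaussian label noise of variance $\sigma^2$. There are $N$ clients with $n$ samples each, sharing one regression vector and one feature covariance, so averaging has squared error of order $\sigma^2d/(nN)$. Suppose that $\log N\le d^{1/50}$. Among all local objectives that are functions of the residuals and convex in the model, the best error of the exact worst-client minimizer is of order $\sigma^2d/(nN_*)$, where
\[
N_*=\min\bigl\{N,\ d^{3/4}\log^{1/4}(e+N/d^{3/4})\bigr\}.
\]
The exponent comes from the maximal Gaussian surface area of convex sets. Local mixup with the squared loss and centered features falls well short of this limit: under every mixing law, it gains at most a factor $O(1+d\sqrt{\log(eN)/n})$ over training on one client. We also prove a weaker ceiling for arbitrary convex local objectives and all $N$.
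\end{abstract}

\section{Introduction}

Federated learning lets many organizations train one model on data that none of them can share \cite{fedavg}. It has to cope with two difficulties: (1) the clients' distributions may differ, and (2) their labels are noisy. A standard answer to the first is to minimize the largest client loss, as agnostic federated learning \cite{mohri} and DRFA \cite{drfa} do.

Wu et al.\ \cite{wu} found that this answer aggravates the second difficulty. On molecular regression tasks, DRFA was worse than FedAvg even in worst-client error, and it deteriorated further when Gaussian noise was added to the labels. Their method, DRFLM, keeps the maximum over clients and replaces each local loss by its mixup version \cite{mixup}. Other remedies have the same form, such as using a robust loss or subtracting each client's smallest attainable loss \cite{mro}.

The generalization bound of \cite{wu} improves with the local sample sizes, but not with the number of clients. We ask whether a better analysis, or a better local objective, could change this. We study statistically identical clients in a linear model. Here averaging gains a full factor $N$, and a worst-client method can lose only through its response to noise. We say that a method \emph{uses $k$ clients} if its error is of order $\sigma^2d/(nk)$, the error of least squares on $k$ pooled datasets.

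Our analysis has three parts.
\begin{enumerate}
\item For the squared loss, centered features and $\log N\le d^{1/6}$, DRFLM uses $O(1+d\sqrt{\log(eN)/n})$ clients under every mixing law. Subtracting the local minimum from each loss gives a method that uses $O(\sqrt{d\log(eN)})$ clients (Theorem~\ref{thm:mixup}).
\item Our main result covers every local objective that is a function of the residuals and is convex in the model. If $\log N\le d^{1/6}$, each such method uses $O(N_*)$ clients (Theorem~\ref{thm:lower}). If $\log N\le d^{1/50}$, some such method uses $\Omega(N_*)$ clients (Theorem~\ref{thm:upper}).
\item For arbitrary convex local objectives on a compact domain, and for every $N$, the worst-case expected error over the unit ball is at least of order $\min\{1,\sigma^2d/(n(d+\log N))\}$ (Theorem~\ref{thm:general}).
\end{enumerate}
Thus, in this range of $N$, local mixup can be improved by a polynomial factor in $d$, but no convex residual objective matches FedAvg once $N\gg d^{3/4}$. All results concern exact minimizers, with client weights ranging over the whole simplex.

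\section{Framework of Worst-Client Training}

\subsection{Notation}
Client $i\in[N]$ has a fixed design $X_i\in\R^{n\times d}$ and labels
\[
y_i=X_iw^*+\sigma\xi_i,\qquad \xi_1,\dots,\xi_N\sim\cN(0,I_n)\ \text{independent},\qquad\sigma>0.
\]
This is the linear case of the model in \cite[Section 3.2]{wu}. Fix $\Sigma\succ0$. The designs are \emph{homogeneous} if $X_i^\top X_i=n\Sigma$ for all $i$, and \emph{dominated} if $X_i^\top X_i\preceq n\Sigma$ for all $i$. They are \emph{centered} if all their columns sum to zero. For homogeneous designs, $\|w-w^*\|_\Sigma^2=(w-w^*)^\top\Sigma(w-w^*)$ is the excess risk of every client, and hence of the worst one.

We write $\mu$ for the standard Gaussian measure and $\bar\Phi$ for the standard normal tail. The letters $c,C,C'$ denote positive absolute constants that may change from line to line. Logarithms are natural.

\subsection{Optimization Objective}
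\begin{definition}
A \emph{residual method} solves
\begin{equation}\label{eq:method}
\min_{w\in\R^d}\ \max_{i\in[N]}\ G_i(X_iw-y_i),
\end{equation}
where each $G_i:\R^n\to\R$ is measurable and $w\mapsto G_i(X_iw-y)$ is convex for every $y$. The functions $G_i$ may depend on $i$, on $\sigma$, on all the designs, and on a random seed independent of the noise. The error $\err$ is the supremum of $\|w-w^*\|_\Sigma^2$ over the minimizers $w$, and is $\infty$ if there is none.
\end{definition}

Some convention on multiple minimizers is necessary, since otherwise one could take $G_i=0$ and break ties with FedAvg. Mixing two samples mixes their residuals, so local mixup with any convex loss of the residual is a residual method. So are Huber and quantile regression. A client may also subtract its smallest loss, divide by its least-squares estimate of the noise level, or discard samples according to the residuals of its own least-squares fit.

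\subsection{Normal Form}\label{sec:normal}
Let the designs be dominated. Put $u=\sqrt n\,\Sigma^{1/2}(w-w^*)/\sigma$ and $V_i=X_i\Sigma^{-1/2}/\sqrt n$. Since $\|V_i\|\le1$, we can realize the noise as $\xi_i=V_iz_i+\zeta_i$, where $z_i\sim\cN(0,I_d)$ and $\zeta_i\sim\cN(0,I_n-V_iV_i^\top)$ are independent. Then \eqref{eq:method} becomes
\begin{equation}\label{eq:normal}
\min_{u\in\R^d}\ \max_{i\in[N]}\ \phi_i(u-z_i),
\qquad\text{with}\qquad \|w-w^*\|_\Sigma^2=\frac{\sigma^2}{n}\|u\|^2,
\end{equation}
where $\phi_i(x)=G_i(\sigma V_ix-\sigma\zeta_i)$. Conditionally on the seed and on the $\zeta_i$, the $\phi_i$ are fixed convex functions.

Conversely, for homogeneous designs we have $z_i=V_i^\top\xi_i$, and any convex $\phi_i$ is realized by $G_i(\rho)=\phi_i(V_i^\top\rho/\sigma)$. We denote by $\cA(u)$ the set of clients that attain the maximum in \eqref{eq:normal} at $u$.

\section{Theoretical Analysis}

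\subsection{Theoretical Motivation}
We begin with DRFLM itself.

\begin{example}\label{ex:mixup}
Let the designs be homogeneous and centered, and let the mixing weight $\gamma$ have any law on $[0,1]$. With residuals $\rho=X_iw-y_i$ of mean $\bar\rho$, the local mixup loss is
\[
\tilde f_i(w)=\frac1{n^2}\sum_{j,l}\E\bigl(\gamma\rho_j+(1-\gamma)\rho_l\bigr)^2
=\frac{\kappa}{n}\|\rho\|^2+(1-\kappa)\bar\rho^{\,2},
\]
where $\kappa=\E[\gamma^2+(1-\gamma)^2]\in[\frac12,1]$ (compare \cite{carratino}). The case $\kappa=1$ is DRFA. In normal form,
\begin{equation}\label{eq:quad}
\frac{n}{\kappa\sigma^2}\tilde f_i=\|u\|^2-2\langle u,z_i\rangle+q_i,
\qquad q_i=\|\xi_i\|^2+\frac{1-\kappa}{\kappa}\,n\bar\xi_i^{\,2}.
\end{equation}
The \emph{regret} objective $\tilde f_i-\min\tilde f_i$ has the same form, with $q_i=\|z_i\|^2$.
\end{example}

The offsets $q_i$ in \eqref{eq:quad} fluctuate by about $\sqrt n$ under every mixing law. As a result, only the clients that happened to draw the most noise influence the minimizer.

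\begin{theorem}[Local mixup]\label{thm:mixup}
In the setting of Example~\ref{ex:mixup}, suppose that $\log N\le d^{1/6}$. With probability at least $0.9$, the DRFLM objective has
\[
\err\ \ge\ c\,\sigma^2\min\Bigl\{\frac dn,\ \frac1{\sqrt{n\log(eN)}}\Bigr\}.
\]
With probability at least $0.9$, the regret objective has $\err\ge c\,(\sigma^2/n)\sqrt{d/\log(eN)}$.
\end{theorem}

By comparison, the minimizer of the averaged squared loss has error $\sigma^2\chi^2_d/(nN)$. When $n\ge d^2\log(eN)$, the theorem says that DRFLM is no better than a single client, up to a constant.

\subsection{Lower Bound for All Residual Methods}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that the designs are dominated and $\log N\le d^{1/6}$. For every residual method and every $w^*$, with probability at least $0.9$,
\[
\err\ \ge\ c\,\frac{\sigma^2d}{nN_*},
\qquad N_*=\min\bigl\{N,\ d^{3/4}\log^{1/4}(e+N/d^{3/4})\bigr\}.
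\]
\end{theorem}

The proof has two steps. An accurate minimizer needs many clients to tie for the maximum, but many clients cannot tie at a point close to the truth.

\nosection{Step 1}
Suppose that the $\phi_i$ are strongly convex. For nonempty $B\subseteq[N]$, let $u_B$ minimize $\max_{i\in B}\phi_i(u-z_i)$, and let $\hat u=u_{[N]}$.

\begin{lemma}[Accuracy needs ties]\label{lem:compress}
For each fixed $B$ and $r>0$, we have $\PP(\|u_B\|\le r)\le(e|B|r^2/d)^{d/2}$. If $k\ge1$ and $k\log N\le d$, then
\[
\PP\bigl(\|\hat u\|^2\le e^{-9}d/k\ \text{ and }\ |\cA(\hat u)|\le k\bigr)\le0.05 .
\]
\end{lemma}

\nosection{Step 2}
For $p,\ell\ge1$, define $\tau(p,\ell)=(\sqrt{p\ell}+\ell)^{-1/2}$. The following lemma is the core of the argument. It assumes no bound on the smoothness or the complexity of the $\phi_i$.

\begin{lemma}[Few ties near the truth]\label{lem:ties}
Let the $\phi_i$ be strictly convex. Let $\ell\ge1$, $\tau=\tau(d,\ell)$ and $0<r\le1/\tau$. For every measurable $U=U(z_1,\dots,z_N)$ with $\|U\|\le r$,
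\[
\E|\cA(U)|\ \le\ C\bigl(r^2/\tau^2+Ne^{-\ell}+\log(2N)\bigr).
\]
\end{lemma}

Ignoring logarithms, a minimizer with $k$ ties has $\|\hat u\|^2\gtrsim d/k$ by Step 1 and $\|\hat u\|^2\gtrsim k/\sqrt d$ by Step 2. The two bounds meet at $k=d^{3/4}$. The factor $\sqrt d$ is the square of $d^{1/4}$, the order of the largest Gaussian surface area of a convex set \cite{ball,nazarov}.

\subsection{A Matching Construction}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that the designs are homogeneous and $\log N\le d^{1/50}$. There is a residual method such that, for every $w^*$, with probability at least $0.9$ the minimizer is unique and
\[
\err\ \le\ C\,\frac{\sigma^2d}{nN_*}.
\]
\end{theorem}

The construction makes the maximum simulate an average. We split the coordinates into blocks and the clients into groups. Each client in group $j$ imposes a steep random polyhedral constraint on block $j$ and pays a quadratic loss on block $j+1$. The polyhedra are of Nazarov's type \cite{nazarov}, so that many constraints are violated by very small amounts. Restoring them barely moves block $j$, yet it spreads the Lagrange multipliers over many clients. These multipliers then average the group's data on block $j+1$. The number of clients averaged doubles from one block to the next.

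The polyhedra have superpolynomially many facets. The theorem shows that the lower bound cannot be improved, and is not meant as a practical algorithm.

\subsection{Beyond Residual Methods}
A regularizer with a fixed center, such as a ridge penalty, is not a function of the residuals. Convexity alone still imposes a ceiling. In the next theorem, $\err$ again refers to the worst minimizer.

\begin{theorem}[Arbitrary convex objectives]\label{thm:general}
Let the designs be dominated, and let $\mathcal W\subset\R^d$ be nonempty, compact and convex. Let $F_i(w;y_i)$ be measurable in $y_i$, and continuous and convex in $w\in\mathcal W$. The $F_i$ may depend on an independent seed. For all $N$ and $d$, the problem $\min_{w\in\mathcal W}\max_iF_i(w;y_i)$ satisfies
\[
\sup_{\|w^*\|_\Sigma\le1}\E[\err]\ \ge\ c\min\Bigl\{1,\ \frac{\sigma^2d}{n(d+\log N)}\Bigr\}.
\]
\end{theorem}

\section{Related Works}

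\subsection{Distributionally Robust Learning with Noise}
Zhai et al.\ \cite{doro} showed that distributionally robust training is sensitive to outliers. Agarwal and Zhang \cite{mro} showed that it can have large regret when noise levels differ, and analyzed the regret objective as a remedy. Together with \cite{wu}, these are the closest works to ours. They study particular objectives, whereas we optimize over a class of objectives. Faster federated solvers \cite{bai} do not affect our bounds, which concern the minimizer.

Known sample complexity lower bounds for multi-distribution learning \cite{hjz,soma}, including those under bounded label noise \cite{hsj}, apply to all algorithms. They therefore cannot separate worst-client training from pooling on identical clients. We know of no earlier separation that holds for all convex local objectives. A classical one-dimensional case is the midrange of $N$ Gaussian observations, whose variance is of order $1/\log N$ \cite{cramer}.

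\subsection{Convex Geometry and Information}
Ball \cite{ball} proved that convex sets have Gaussian surface area $O(d^{1/4})$, and Nazarov \cite{nazarov} showed that random polyhedra attain this order. Lemma~\ref{lem:gauss}(b) is a relative form of Ball's bound, proved with Nazarov's idea of combining normal and radial displacements.

The union bound in Lemma~\ref{lem:compress} is a sample compression argument \cite{lw}. Lemma~\ref{lem:ties} borrows Gaussian perturbation from PAC-Bayes margin bounds \cite{lst} and per-sample mutual information from \cite{bzv}. Theorem~\ref{thm:general} combines the Helly bound on support constraints \cite{cc} with the van Trees inequality \cite{gl}, in the manner of lower bounds under communication constraints \cite{bho}.

\section{Conclusion}
For Gaussian linear regression with homogeneous designs and $\log N\le d^{1/50}$, we found the best accuracy of worst-client training over all convex residual objectives. Our results show that: (1) local mixup with the squared loss and centered features does not restore the benefit of having many clients; (2) the best residual objective restores it up to $d^{3/4}$ clients, and gains only the fourth root of a logarithm after that. To do better one must leave this class, for example by penalizing the client weights or by mixing data across clients. We have not treated nonconvex models, early stopping or classification. Whether the same exponent holds for logistic regression is left open.

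\appendix
\section*{Appendix}
Section~\ref{app:lower} proves the two lemmas and Theorem~\ref{thm:lower}. Section~\ref{app:mixup} treats local mixup, Section~\ref{app:upper} gives the construction, and Section~\ref{app:general} treats arbitrary convex objectives.

We use two standard estimates. First, $\PP(\chi_p^2>p+2\sqrt{p\ell}+2\ell)$ and $\PP(\chi^2_p<p-2\sqrt{p\ell})$ are each at most $e^{-\ell}$ \cite{lm}. Second, for $k\le p$, the singular values of a $k\times p$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}.

\section{Proofs for the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:compress}}
Let $\bar z_B$ be the mean of $(z_i)_{i\in B}$. Translating all the $z_i$ translates $u_B$ by the same vector. Hence $u_B-\bar z_B$ is a function of $(z_i-\bar z_B)_{i\in B}$, and it is independent of $\bar z_B\sim\cN(0,I_d/|B|)$. So $u_B$ has density at most $(|B|/2\pi)^{d/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$, which gives the first claim.

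Clients outside $\cA(\hat u)$ do not affect the objective near $\hat u$, so convexity gives $\hat u=u_{\cA(\hat u)}$. There are at most $N^k$ nonempty sets of size at most $k$. The probability in the second claim is therefore at most $N^ke^{-4d}\le e^{-3d}<0.05$. \qed

\medskip
Taking $B=[N]$ also gives
\begin{equation}\label{eq:all}
\PP\bigl(\|\hat u\|^2\le e^{-9}d/N\bigr)\le0.05 .
\end{equation}

\subsection{Two Gaussian Estimates}
For a nonempty closed convex set $K$ and $y\notin K$, let $\Pi(y)$ be the projection of $y$ onto $K$, and let $\nu(y)=(y-\Pi(y))/\dist(y,K)$.

\begin{lemma}\label{lem:gauss}
Let $p,\ell\ge1$ and $\tau=\tau(p,\ell)$.
\begin{enumerate}
\item[(a)] If $E\subseteq\R^p$ is Borel, $0\le x\le\tau^2$ and $\|h\|\le\tau$, then $\mu(E)\le C\mu((1+x)E+h)+2e^{-\ell}$.
\item[(b)] If $K\subseteq\R^p$ is nonempty, closed and convex, then $\mu(K^c)\le C\mu\{y:\dist(y,K)>\tau\}+2e^{-\ell}$.
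\end{enumerate}
\end{lemma}

\begin{proof}
(a) A change of variables gives
\[
\mu((1+x)E+h)=\int_E\exp\Bigl(p\log(1+x)-\bigl(x+\tfrac{x^2}2\bigr)\|y\|^2-(1+x)\langle h,y\rangle-\tfrac12\|h\|^2\Bigr)d\mu(y).
\]
Outside a set of measure $2e^{-\ell}$, we have $\|y\|^2\le p+2\tau^{-2}$ and $\langle h,y\rangle\le\tau\sqrt{2\ell}\le\sqrt2$. There the exponent is at least $-6$, because $\log(1+x)\ge x-x^2/2$, $p\tau^4\le1$ and $\tau^2\le\frac12$.

(b) Let $O=\{y:\dist(y,K)>\tau\}$. Split $K^c$ into the set $E_1$ where $\langle y,\nu(y)\rangle\le1/\tau$ and the remainder $E_2$.

The map $\Psi(y)=y+\tau\nu(y)$ sends $K^c$ into $O$. As $\nu$ is the gradient of a convex function, $\|\Psi(y)-\Psi(y')\|\ge\|y-y'\|$. So $\Psi$ is injective and does not decrease Lebesgue measure. On $E_1$ it lowers the Gaussian density by a factor of at most $e^{1+\tau^2/2}$. Thus $\mu(E_1)\le e^2\mu(O)$.

For $y\in E_2$, convexity gives $\dist((1+\tau^2)y,K)\ge\tau^2\langle y,\nu(y)\rangle>\tau$. So $(1+\tau^2)E_2\subseteq O$, and (a) bounds $\mu(E_2)$.
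\end{proof}

\subsection{Proof of Lemma~\ref{lem:ties}}

\nosection{Step 1: discretizing the level}
Let $s=\tau/C_0$, where $C_0\ge2$ is an absolute constant chosen in Step 3. Put $a=1/(1+s^2)$ and $\mu_s=\cN(0,(1+s^2)I_d)$. Define
\[
K_i(t)=\{\phi_i\le t\},\qquad M(t)=\sum_i\mu_s(K_i(t)),\qquad
t^*=\max_i\phi_i(U-z_i),\qquad T=\lfloor Ne^{r^2}M(t^*)\rfloor .
\]
Since $0\le M\le N$, the entropy of $T$ satisfies $H(T)\le r^2+\log(2N^2)$.

Fix a value of $T$ that has positive probability, and let $\mathcal I$ be the interval of levels $t$ giving this value. Let $K_i^-=\bigcap_{t\in\mathcal I}K_i(t)$, and let $K_i^+$ be the closure of $\bigcup_{t\in\mathcal I}K_i(t)$. These sets are convex and determined by $T$. Moreover $K_i^-\subseteq K_i(t^*)\subseteq K_i^+$ and $U-z_i\in K_i^+$.

The families $K_i(t)$ are nested and convex sets have null boundaries, so $\sum_i\mu_s(K_i^+\setminus K_i^-)\le e^{-r^2}/N$. For $\|u\|\le r$, Cauchy--Schwarz gives $\cN(u,(1+s^2)I_d)(E)\le e^{r^2/2}\mu_s(E)^{1/2}$ for every Borel set $E$. A second use of Cauchy--Schwarz gives
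\begin{equation}\label{eq:shell}
\sum_i\cN(u,(1+s^2)I_d)\bigl(K_i^+\setminus K_i^-\bigr)\le1 .
\end{equation}

\nosection{Step 2: two noisy copies}
Let $g,\tilde g,z'$ be fresh independent standard Gaussian vectors. Conditionally on $T$, consider the pair
\[
(y,\tilde y)=(x+sg,\ x+s\tilde g).
\]
Let $\sP_i$ be its law when $x=U-z_i$, and let $\sQ$ be its law when $x=U-z'$. Put $D_i=\mathrm{KL}(\sP_i\|\sQ)$ and $Y=(U+sg,U+s\tilde g)$. Data processing gives $\E D_i\le I(z_i;T,Y)$. The $z_i$ are independent, so
\begin{equation}\label{eq:info}
\sum_i\E D_i\le I(z_1,\dots,z_N;T,Y)\le H(T)+I(z_1,\dots,z_N;Y)\le H(T)+r^2/s^2 .
\end{equation}
The last inequality compares the conditional law of $Y$ with $\cN(0,s^2I_{2d})$. Since $(\sqrt{\sP_i(E)}-\sqrt{\sQ(E)})^2\le D_i$, every event $E$ satisfies
\begin{equation}\label{eq:hell}
\sP_i(E)\le2\sQ(E)+2D_i,\qquad \sQ(E)\le2\sP_i(E)+2D_i .
\end{equation}

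\nosection{Step 3: a fresh client rarely exceeds the level}
Fix $T$ and $i$. Let $\Pi$ and $\nu$ refer to $K_i^+$, and put $v=\sQ(ay\notin K_i^+)$. We use the first copy to choose a supporting hyperplane and the second copy to test it:
\[
E=\bigl\{ay\notin K_i^+\ \text{ and }\ \langle\nu(ay),\tilde y-\Pi(ay)\rangle>\tau/4\bigr\}.
\]

Under $\sP_i$ we have $x\in K_i^+$, so $\langle\nu(ay),x-\Pi(ay)\rangle\le0$. Also $\tilde g$ is independent of $(x,y)$. With $\delta=\bar\Phi(C_0/4)$, this gives
\[
\sP_i(E)\le\delta\,\sP_i(ay\notin K_i^+)\le2\delta(v+D_i).
\]

Under $\sQ$, given $U=u$ and $y$, the vector $\tilde y$ is Gaussian with mean $ay+(1-a)u$. Here $\|(1-a)u\|\le s^2r\le\tau/4$. Therefore
\[
\sQ(E)\ge\tfrac12\,\sQ\bigl(\dist(ay,K_i^+)>\tau/2\bigr).
\]
Given only $U=u$, we have $ay\sim\cN(au,aI_d)$, and $\sqrt a\ge\frac12$. Lemma~\ref{lem:gauss}(b), after a translation and a scaling, yields $v\le C_1\sQ(E)+2e^{-\ell}$. The constant $C_1$ does not depend on $C_0$. By \eqref{eq:hell},
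\[
v\le4C_1\delta(v+D_i)+2C_1D_i+2e^{-\ell}.
\]
Choose $C_0$ so that $4C_1\delta\le\frac12$. Then $v\le C(D_i+e^{-\ell})$.

We now pass from $ay$ to $y$. Under $\sQ$, given $U=u$, write $y=u+a^{-1/2}g'$ with $g'\sim\mu$. The event $y\notin K_i^+$ is $g'\in E'$, where $E'=a^{1/2}((K_i^+)^c-u)$. The event $ay\notin K_i^+$ is $g'\in(1+s^2)E'+s^2a^{1/2}u$. Lemma~\ref{lem:gauss}(a) applies, and we obtain
\begin{equation}\label{eq:fresh}
\sQ(y\notin K_i^+)\le C(D_i+e^{-\ell}).
\end{equation}

\nosection{Step 4: counting ties}
Suppose that $i\in\cA(U)$, so that $\phi_i(x)=t^*$ at $x=U-z_i$. By strict convexity, $\phi_i(x+sg)>t^*$ whenever $g\ne0$ has nonnegative inner product with a fixed subgradient at $x$. This has probability at least $\frac12$, and it implies $y\notin K_i^-$. By \eqref{eq:hell} and \eqref{eq:fresh},
\[
\PP(i\in\cA(U)\mid T)\le2\sP_i(y\notin K_i^-)\le4\sQ(y\in K_i^+\setminus K_i^-)+C(D_i+e^{-\ell}).
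\]
Sum over $i$, take expectations, and apply \eqref{eq:shell} and \eqref{eq:info}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Condition on the seed and on the $\zeta_i$. We may assume that the $\phi_i$ are strongly convex. To see this, suppose that the minimizers of \eqref{eq:normal} form a nonempty subset of the open ball of radius $r$. Then the minimum of the objective on the bounding sphere exceeds its global minimum. After adding $\epsilon\|x\|^2$ to each $\phi_i$, the minimizer thus lies in the ball for all small $\epsilon$. By Fatou's lemma, a probability bound that is uniform over strongly convex functions passes to the original problem.

Put $\ell=\log(e+N/d^{3/4})$ and $k_*=d^{3/4}\ell^{1/4}$. If $N\le k_*$, then \eqref{eq:all} proves the theorem. It also does so if $d$ is below an absolute constant, since $N$ is then bounded.

Otherwise, let $r^2=d/k_*=(d/\ell)^{1/4}$. We have $r^2\le\tau(d,\ell)^{-2}\le2\sqrt{d\ell}$ and $Ne^{-\ell}\le d^{3/4}$. Lemma~\ref{lem:ties}, applied to $U=\hat u\,\mathbf 1\{\|\hat u\|\le r\}$, gives $\E|\cA(U)|\le Ck_*$ with $C\ge1$. For $k=20Ck_*$, Markov's inequality gives
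\[
\PP\bigl(\|\hat u\|\le r\ \text{ and }\ |\cA(\hat u)|>k\bigr)\le0.05 .
\]
Moreover $k\log N=O(d^{23/24})$, which is at most $d$, and $e^{-9}d/k\le r^2$. Lemma~\ref{lem:compress} now gives $\PP(\|\hat u\|^2\le e^{-9}d/k)\le0.1$. \qed

\section{Proof for Local Mixup}\label{app:mixup}
We prove Theorem~\ref{thm:mixup}. Let $m=n$ for DRFLM and $m=d$ for the regret objective, so that $m\ge d$. In both cases the $q_i$ are independent copies of a quadratic form $q$ in $m$ standard Gaussian variables, and $q$ dominates their sum of squares. Also $q_i-\|z_i\|^2$ depends only on $\zeta_i$, so Lemma~\ref{lem:compress} applies conditionally on the $\zeta_i$. Put
\[
\ell=\log(eN),\qquad s=m\,\tau(m,\ell)^2,\qquad k=\lceil d/s\rceil .
\]
By \eqref{eq:all}, we may assume that $d$ is large. Then $k\le1+2d\sqrt{\ell/m}$, $k\log N=o(d)$ and $s\le\sqrt m$. It suffices to show that $\|\hat u\|^2\ge cd/k$ with probability at least $0.9$. By \eqref{eq:all} again, we may assume that $N\ge400k$.

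Choose $t$ with $N\PP(q>t)=200k$. Then $t$ is at least the median of $\chi_m^2$, so $t\ge0.9m$. For $t'\ge m/2$, dilation by $1+\tau(m,\ell)^2$ maps $\{q>t'\}$ into $\{q>t'+s\}$. Twelve applications of Lemma~\ref{lem:gauss}(a) give $N\PP(q\ge t-12s)\le Ck$. Each of the following events therefore has probability at least $0.99$.
\begin{enumerate}
\item[(i)] At least $k$ clients have $q_i>t$ (Chebyshev's inequality).
\item[(ii)] At most $100Ck$ clients have $q_i\ge t-12s$ (Markov's inequality).
\item[(iii)] Every matrix whose rows are at most $10k$ of the $z_i$ has norm at most $3\sqrt d$ (a union bound).
\end{enumerate}

Assume that all three hold. Average \eqref{eq:quad} over $k$ clients from (i), and let $\bar z$ be the mean of their $z_i$. The optimal value is at least $t-\|\bar z\|^2\ge t-9d/k\ge t-9s$.

Now suppose that $\|\hat u\|^2\le s$. Each $i\in\cA(\hat u)$ has $q_i\ge t-10s+2\langle\hat u,z_i\rangle$. So either $q_i\ge t-12s$ or $|\langle\hat u,z_i\rangle|>s$. Fewer than $10k$ clients are of the second kind, since otherwise (iii) would give $10ks^2<9ds$. Thus $|\cA(\hat u)|\le k'$, where $k'=(100C+10)k$. Since $e^{-9}d/k'\le s$, Lemma~\ref{lem:compress} gives $\PP(\|\hat u\|^2\le e^{-9}d/k')\le0.03+0.05$. \qed

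\section{Proofs for the Matching Construction}\label{app:upper}

\subsection{One Stage}
A \emph{stage} consists of a target $b\in\R^p$, points $z_1,\dots,z_M\in\R^p$, and functions $h_i=\max_lh_{il}$ with finitely many affine pieces. Its output $v$ is the projection of $b$ onto
\[
\{v:\ h_i(v-z_i)\le0\ \text{ for all }i\}.
\]
The stage is \emph{regular} if this set is nonempty, $v\ne b$, and the pieces that are tight at $v$ have linearly independent gradients. In that case $b-v=\sum\lambda_{il}\nabla h_{il}$ for unique multipliers $\lambda_{il}\ge0$ supported on the tight pieces. Put $\lambda_i=\sum_l\lambda_{il}$. The \emph{weights} of the stage are $\omega_i=\lambda_i/\sum_j\lambda_j$.

\begin{lemma}\label{lem:stage}
Let $k$ exceed a sufficiently large absolute constant. Let $1\le\ell\le k^{1/10}$, $p=\lceil k^{4/3}\ell^{-1/3}\rceil$ and $M=\lceil ke^\ell\rceil$. Let $z_1,\dots,z_M\sim\cN(0,I_p)$ be independent. There are random functions $h_1,\dots,h_M$, independent of the $z_i$, with the following property. For each fixed $b$ with $\|b\|^2\le p^{0.26}$, with probability at least $1-C/k$ the stage is regular and
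\[
\|v-b\|^2\le Cp/k,\qquad\|\omega\|^2\le C/k .
\]
\end{lemma}

\begin{proof}
Let $\alpha=(p\ell/5)^{1/4}$ and $m=\lceil e^{-21\ell/20}/\bar\Phi(\alpha)\rceil$. Draw independent vectors $a_{il}\sim\cN(0,I_p)$ for $l\le m$, and set
\[
h_{il}(x)=\frac{\alpha}{\sqrt p}\langle a_{il},x\rangle-\alpha^2 .
\]
Since $p\ge k^{1.3}$, we have $k\le p^{0.77}$, $\log M\le p^{0.08}$ and $\alpha\le p^{0.27}$. Terms written $o(1)$ tend to zero as $k\to\infty$, uniformly in $\ell$ and $b$.

Let $\hat x_i$ be the unit vector along $b-z_i$, and let $R_i=\|b-z_i\|/\sqrt p$. Put $\beta_{il}=\langle a_{il},\hat x_i\rangle$. The $\beta_{il}$ are independent standard normal variables, independent of the $z_i$. The \emph{overshoot} of a piece at the target is
\[
o_{il}=h_{il}(b-z_i)=\alpha R_i\beta_{il}-\alpha^2 .
\]

\nosection{Step 1: the overshoots}
Call client $i$ \emph{typical} if $|R_i^2-1|\le p^{-0.4}$. This fails with probability at most $Ce^{-cp^{0.2}}$, so all clients are typical with probability at least $1-1/k$.

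Let $\eta_i=m\PP(o_{il}>0\mid z_i)$ for typical $i$, and $\eta_i=0$ otherwise. We have $\PP(o_{il}>t\mid z_i)=\bar\Phi((\alpha+t/\alpha)/R_i)$. For typical $i$, we also have $\alpha^2(R_i^2-1)^2=o(1)$. Mills' ratio then gives
\[
\eta_i=(1+o(1))\,e^{-21\ell/20}\,e^{\alpha^2(R_i^2-1)/2},\qquad m\PP(o_{il}>1\mid z_i)\ge\eta_i/3 .
\]
The function $t\mapsto\log\PP(o_{il}>t\mid z_i)$ is concave, with slope $-1+o(1)$ at zero. So for typical $i$ and all $t\ge0$,
\begin{equation}\label{eq:tails}
m\PP(o_{il}>t\mid z_i)\le e^{-t/2}\eta_i,\qquad m\PP(o_{il}>-t\mid z_i)\le e^{2t}\eta_i .
\end{equation}

For $\theta=j\alpha^2/(2p)$ with $1\le j\le20$, the noncentral chi-square formula gives
\[
\log\E e^{\theta(\|b-z_i\|^2-p)}=-\frac p2\log(1-2\theta)-p\theta+\frac{\theta\|b\|^2}{1-2\theta}=\frac{j^2\ell}{20}+o(1).
\]
As $j^2-21j\le-20$ in this range, $\E\eta_i^j\le2e^{-\ell}$. Also $\E\eta_i\ge e^{-\ell}/2$, because by Cauchy--Schwarz the atypical event contributes only $o(1)$ to the exponential moment with $j=1$.

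Let $Z_i=\sum_l(1+o_{il}^+)\mathbf 1\{o_{il}>-1\}$ for typical $i$, and $Z_i=0$ otherwise. Given $z_i$, the summands are independent. Expanding the power and using \eqref{eq:tails} gives $\E[Z_i^{20}\mid z_i]\le C\sum_{j=1}^{20}\eta_i^j$. Hence $\sum_i\E Z_i^{20}\le Ck$. The same bound holds for lower moments, since $Z_i\in\{0\}\cup[1,\infty)$. The clients are independent, so the inequalities of Chebyshev and Markov give, with probability at least $1-C/k$,
\begin{equation}\label{eq:counts}
\sum_iZ_i^2\le Ck,\qquad\max_iZ_i\le k^{0.1}\le p^{0.08},\qquad\#\{(i,l):o_{il}>1\}\ge k/12 .
\end{equation}
From now on, assume that all clients are typical and that \eqref{eq:counts} holds. Let $S=\{(i,l):o_{il}>-1\}$, and let $o\in\R^S$ be the vector of overshoots. Then $|S|\le Ck$ and $\|o^+\|^2\le Ck$. Each client has at most $p^{0.08}$ pieces in $S$.

\nosection{Step 2: the normals in $S$ are nearly orthogonal}
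We can realize $a_{il}=g_{il}+(\beta_{il}-\langle g_{il},\hat x_i\rangle)\hat x_i$, with independent $g_{il}\sim\cN(0,I_p)$ that are independent of $(z,\beta)$. The matrix $A$ with rows $(a_{il})_{(i,l)\in S}$ splits accordingly as $A_0+A_1$, where $A_0$ has rows $g_{il}$. The following bounds hold except with probability $C/k$:
\begin{itemize}
\item the singular values of $A_0$ lie within $C\sqrt k$ of $\sqrt p$;
\item $|\langle g_{il},\hat x_i\rangle|\le\alpha$ for all $(i,l)\in S$;
\item $\|A_0\hat x_i\|\le C\sqrt k$ and $|\langle o^+,A_0\hat x_i\rangle|\le p^{0.05}\|o^+\|$ for all $i\le M$;
\item every matrix whose rows are at most $Ck$ of the $z_i$ has norm at most $3\sqrt p$.
\end{itemize}
The last two use union bounds, with $\log M\le p^{0.08}$ and $k\log M=o(p)$.

Consider the matrix with one row $\hat x_i$ for each client appearing in $S$. Its norm is at most $2p^{-1/2}(3\sqrt p+C\sqrt k\|b\|)\le Cp^{0.015}$. Also $|\beta_{il}|\le2\alpha$ on $S$. Therefore
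\[
\|A_1\|\le3\alpha\cdot p^{0.04}\cdot Cp^{0.015}\le C'p^{0.325},
\]
and $\Gamma=AA^\top/p$ satisfies $\|\Gamma-I\|\le p^{-0.1}$.

\nosection{Step 3: projecting onto the pieces in $S$}
The rows of $A$ are linearly independent, so the constraints in $S$ are feasible. Write the projection of $b$ onto them as $b+\Delta$, with $\Delta=-A^\top\lambda/(\alpha\sqrt p)$. The vector $\lambda\in\R^S$ is a positive multiple of the vector of multipliers. The optimality conditions read $\lambda=(o-(\Gamma-I)\lambda)^+$. They imply
\[
\|\lambda\|\le2\|o^+\|\le C\sqrt k,\qquad\|\lambda-o^+\|\le Cp^{-0.1}\sqrt k .
\]
Together with \eqref{eq:counts}, this gives
\begin{align*}
\sum_{i,l}\lambda_{il}&\ge k/12-\sqrt{|S|}\,\|\lambda-o^+\|\ge k/24,\\
\sum_i\Bigl(\sum_l\lambda_{il}\Bigr)^2&\le2\sum_iZ_i^2+2p^{0.08}\|\lambda-o^+\|^2\le Ck .
\end{align*}
Thus $\Delta\ne0$ and $\|\omega\|^2\le C/k$. Moreover $\|\Delta\|^2\le Ck/\alpha^2\le C'p/k$, since $p^3\ell\ge k^4$.

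\nosection{Step 4: the other pieces remain slack}
For every $i\le M$,
\[
|\langle\lambda,A\hat x_i\rangle|\le|\langle o^+,A_0\hat x_i\rangle|+\|\lambda-o^+\|\,\|A_0\hat x_i\|+\|\lambda\|\,\|A_1\|\le Cp^{0.71}.
\]
So $\varepsilon_i=\alpha^2p^{-1/2}\langle\hat x_i,\Delta\rangle$ satisfies $|\varepsilon_i|\le Cp^{-0.02}$. For $(i,l)\notin S$,
\[
h_{il}(b+\Delta-z_i)=o_{il}+\varepsilon_i\frac{\beta_{il}}\alpha+\frac\alpha{\sqrt p}\bigl\langle g_{il}-\langle g_{il},\hat x_i\rangle\hat x_i,\ \Delta\bigr\rangle .
\]
Here $o_{il}\le-1$ and $|\beta_{il}|/\alpha\le4|o_{il}|$, so the middle term is at most $|o_{il}|/2$. Condition on $z$, $\beta$ and $(g_{il})_{(i,l)\in S}$, which determine $\Delta$ and all the events above. The last term is then a centered Gaussian with variance at most $Ck/p\le p^{-0.2}$. The piece therefore fails to be slack with probability at most $\exp(-o_{il}^2p^{0.2}/8)$. By \eqref{eq:tails}, the total probability of such a failure is at most
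\[
\sum_{j\ge1}Ck\,e^{2(j+1)}e^{-j^2p^{0.2}/8}\le1/k .
\]
Otherwise $v=b+\Delta$ and all tight pieces belong to $S$, so the stage is regular.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
By Section~\ref{sec:normal}, it suffices to construct convex functions $\phi_i$. Unused clients get $\phi_i\equiv-1$. If $N_*$ is below an absolute constant, we use one client with $\phi_1(x)=\|x\|^2$. So assume that $N_*$ is large, which forces $d$ to be large.

\nosection{Step 1: blocks and groups}
Put $\ell=\max\{1,\frac12\log(e+N/d^{3/4})\}$. Then $N_*e^\ell\le CN$ and $N_*\le2d^{3/4}\ell^{1/4}$. For a small absolute constant $c_0$, let
\[
k_0=\lfloor\min\{d^{0.21},c_0N_*\}\rfloor,\qquad k_j=2^jk_0,
\]
and let $J\ge0$ be the largest index with $k_J\le c_0N_*$. Set $p_0=M_0=k_0$. For $1\le j\le J$, take $p_j$ and $M_j$ from Lemma~\ref{lem:stage} with parameters $(k_j,\ell)$. The lemma applies because $J\ge1$ implies $k_0=\lfloor d^{0.21}\rfloor$, and hence $\ell\le k_0^{1/10}$.

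For small $c_0$, summing geometric series gives $1+\sum_jM_j\le N$ and $\sum_jp_j\le d/2$. Split the coordinates into blocks $x^{(0)},\dots,x^{(J+1)}$ of sizes $p_0,\dots,p_J$ and $p_{J+1}=d-\sum_{j\le J}p_j$. Choose disjoint groups of clients $\cG_{-1}=\{1\}$ and $\cG_0,\dots,\cG_J$, with $|\cG_j|=M_j$. For the $l$-th client of $\cG_0$, let $h_i(x)=x_l$. For the later groups, draw the $h_i$ independently from Lemma~\ref{lem:stage}. Define
\[
\phi_1(x)=\tfrac12\|x^{(0)}\|^2,\qquad
\phi_i(x)=\frac1\epsilon\,h_i(x^{(j)})+\tfrac12\|x^{(j+1)}\|^2\quad(i\in\cG_j,\ 0\le j\le J),
\]
where $\epsilon>0$ will be chosen last.

\nosection{Step 2: an ideal cascade}
Start from $b_0=z_1^{(0)}$. For $j=0,\dots,J$, run the stage with target $b_j$ and data $(h_i,z_i^{(j)})_{i\in\cG_j}$. Call its output $v_j$ and its weights $\omega^j$, and put
\[
b_{j+1}=\sum_{i\in\cG_j}\omega^j_i\,z_i^{(j+1)} .
\]
Finally, let $v_{J+1}=b_{J+1}$ and $v=(v_0,\dots,v_{J+1})$.

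Stage $0$ separates over coordinates. Each output coordinate is the minimum of two independent standard normal variables, and its multiplier is the positive part of their difference. By Chebyshev's inequality, with probability at least $1-C/k_0$ this stage is regular, $\|v_0\|^2\le Ck_0$ and $\|\omega^0\|^2\le C/k_0$.

The weights $\omega^{j-1}$ do not depend on the data in block $j$. Given the earlier stages, we therefore have $b_j\sim\cN(0,\|\omega^{j-1}\|^2I)$, independently of the clients in $\cG_j$. If those stages succeeded, then $\|b_j\|^2\le Cp_j/k_{j-1}$ except with probability $C/p_j$. For $j\le J$ this bound is at most $p_j^{0.26}$, so Lemma~\ref{lem:stage} applies.

The failure probabilities sum to $O(1/k_0)$, which is at most $0.05$. On the complementary event, all stages are regular and
\[
\|v\|^2\le C\Bigl(k_0+\sum_{j=1}^J(k_j/\ell)^{1/3}+\frac d{k_J}\Bigr)\le C'\frac d{N_*}.
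\]

\nosection{Step 3: the minimizer follows the cascade}
Fix an outcome in this event. For a vector $\vartheta$, rerun the cascade with the constraints $h_i(v_j-z_i^{(j)})\le\vartheta_i$, and call the result $v(\vartheta)$. On a small closed cube around $\vartheta=0$, all stages remain regular, and their outputs and multipliers are continuous in $\vartheta$. To see this, keep in each stage only the pieces that are tight at $\vartheta=0$. Their multipliers maximize a strongly concave quadratic over the nonnegative orthant, so they depend continuously on the target and on $\vartheta$. The other pieces remain slack.

Let $t(\vartheta)=\frac12\|v_0(\vartheta)-z_1^{(0)}\|^2$, and consider the continuous map
\[
\vartheta\ \longmapsto\ \Bigl(\epsilon\bigl[t(\vartheta)-\tfrac12\|v_{j+1}(\vartheta)-z_i^{(j+1)}\|^2\bigr]\Bigr)_{0\le j\le J,\ i\in\cG_j}.
\]
For small $\epsilon$ it sends the cube into itself. By Brouwer's theorem it has a fixed point $\vartheta_\epsilon$, and $\vartheta_\epsilon=O(\epsilon)$. At $u_\epsilon=v(\vartheta_\epsilon)$, every client has $\phi_i(u_\epsilon-z_i)\le t(\vartheta_\epsilon)$. Equality holds for client $1$ and for every client with a positive multiplier $\lambda_i$.

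Set $\Lambda_1=s_{-1}=1$. For $j=0,\dots,J$, set $\Lambda_i=\epsilon s_{j-1}\lambda_i$ for $i\in\cG_j$, and $s_j=\sum_{i\in\cG_j}\Lambda_i>0$. The function $L(u)=\sum_i\Lambda_i\phi_i(u-z_i)$ is strongly convex and separates over blocks. At $u_\epsilon$, its subdifferential in block $j\le J$ is
\[
s_{j-1}\Bigl(v_j-b_j+\sum_{i\in\cG_j}\lambda_i\,\partial h_i(v_j-z_i^{(j)})\Bigr)\ni0 .
\]
In the last block its gradient is $s_J(v_{J+1}-b_{J+1})=0$. So $u_\epsilon$ is the unique minimizer of $L$.

The objective \eqref{eq:normal} is at least $L/\sum_i\Lambda_i$ everywhere, with equality at $u_\epsilon$. Hence $u_\epsilon$ is also the unique minimizer of \eqref{eq:normal}, and $u_\epsilon\to v$ as $\epsilon\to0$. By Fatou's lemma, for some deterministic $\epsilon$ the minimizer is unique and has squared norm at most $Cd/N_*$ with probability at least $0.9$. \qed

\section{Proof for Arbitrary Convex Objectives}\label{app:general}
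We prove Theorem~\ref{thm:general}. Rescale the parameter as $\theta=\sqrt n\,\Sigma^{1/2}w^*/\sigma$, and put $R=\sqrt n/\sigma$. Give $\theta$ the prior density
\[
\varpi(\theta)\propto\prod_{l=1}^d\cos^2\bigl(\pi\sqrt d\,\theta_l/(2R)\bigr)\qquad\text{on }[-R/\sqrt d,R/\sqrt d]^d .
\]
Under this prior, $\|w^*\|_\Sigma\le1$ and $\E\|\nabla\log\varpi\|^2=\pi^2d^2/R^2$. Condition on the seed and on the $\zeta_i$. Then $y_i$ is a function of $x_i=\theta+z_i$.

Add $\epsilon(\|w\|^2+U_i)$ to $F_i$, where the $U_i$ are independent and uniform on $[0,1]$. As $\epsilon\to0$, every limit point of the perturbed minimizers minimizes the original objective. Since $\mathcal W$ is compact, the reverse Fatou lemma shows that it suffices to bound the Bayes risk of the perturbed minimizer uniformly in $\epsilon$. Call this minimizer $\hat\theta$ after rescaling.

\nosection{The active clients}
For nonempty $B\subseteq[N]$, let $(\theta_B,t_B)$ be the minimizer and the value of the problem restricted to $B$. Apply Helly's theorem to the strict sublevel sets at the optimal value. It gives a set $B$ with $|B|\le d+1$ that has the optimal value, and $\theta_B=\hat\theta$ by strict convexity. Because of the $U_j$, almost surely no client $j\notin B$ has value exactly $t_B$ at $\theta_B$, for any $B$. So the set $\cA$ of clients attaining the maximum at $\hat\theta$ has $|\cA|\le d+1$.

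We have $\cA=B$ exactly when, at $\theta_B$, every client in $B$ has value $t_B$ and every other client has a smaller value. Let $S=(\cA,(x_i,U_i)_{i\in\cA})$, which determines $\hat\theta$. Given $(S,\theta)$, the clients $j\notin\cA$ are thus independent. Each is conditioned on one event, whose probability we denote by $P_j$. Integrating separately over each possible value of $\cA$ gives
\[
\E\prod_{j\notin\cA}P_j^{-1}\le N^{d+1}.
\]

\nosection{The information they carry}
Let $m_i=\E[z_i\mid S,\theta]$. By conditional independence and the law of total variance,
\[
\E\Bigl\|\sum_im_i\Bigr\|^2=Nd-\sum_i\E\operatorname{tr}\operatorname{Cov}(z_i\mid S,\theta)=\sum_i\E\|m_i\|^2 .
\]
The active clients contribute at most $(d+1)\E\max_i\|z_i\|^2\le Cd(d+\log N)$ to the last sum. For $j\notin\cA$, Jensen's inequality gives
\[
e^{\|m_j\|^2}\le\E\bigl[e^{\langle m_j,z_j\rangle}\mid S,\theta\bigr]\le e^{\|m_j\|^2/2}/P_j ,
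\]
so $\|m_j\|^2\le2\log(1/P_j)$. By Jensen's inequality again, these clients contribute at most $2(d+1)\log N$.

Finally, integration by parts in $\theta$ gives
\[
d=\E\Bigl\langle\hat\theta-\theta,\ \sum_iz_i+\nabla\log\varpi(\theta)\Bigr\rangle
=\E\Bigl\langle\hat\theta-\theta,\ \sum_im_i+\nabla\log\varpi(\theta)\Bigr\rangle .
\]
By Cauchy--Schwarz,
\[
\E\|\hat\theta-\theta\|^2\ \ge\ \frac{d^2}{Cd(d+\log N)+2\pi^2d^2/R^2}.
\]
Multiplying by $\sigma^2/n=R^{-2}$ proves the theorem. \qed

\end{document}
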